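# A RANDOMIZED PRECONDITIONING ALGORITHM FOR APPROXIMATING THE $j$-TH EIGENVALUE OF A SPARSE SYMMETRIC MATRIX IN NEARLY QUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be symmetric matrices of order $n$ with $N$ nonzero entries in all, where $\|A\|\le1$ and $\kappa^{-1}I\preceq B\preceq I$. We give a randomized algorithm which, for any index $j$, finds the $j$-th eigenvalue of $Ax=\lambda Bx$ to within $\epsilon$ with high probability. It also finds an approximate eigenvector, and the exact multiplicity if the other eigenvalues are at least $4\epsilon$ away. Up to powers of $\log(n\kappa/\epsilon)$, it needs $nN$ bit operations and $N$ bits of storage. These are the costs of the Lanczos process in exact arithmetic, and no factorization or fast matrix multiplication is used. The main step is an algorithm of the same cost for approximating the determinant of a sparse matrix with condition number at most $\kappa$. With more storage and fast rectangular multiplication, up to $n^{0.32}$ consecutive eigenpairs are approximated in almost the same time.

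*Key words:* eigenvalue, multiplicity, inertia, determinant, sparse matrices, preconditioning, bit complexity

## 1. Introduction

In exact arithmetic, the Lanczos process reduces a symmetric matrix of order $n$ with $N\ge n$ nonzero entries and simple eigenvalues to tridiagonal form in $O(nN)$ operations, keeping only a few vectors. A Sturm sequence then locates any prescribed eigenvalue. This description fails in two ways. Rounding errors destroy the termination after $n$ steps (see [12]), and a single starting vector does not reveal multiplicities. A standard remedy is to factor $A-\mu I$ and read off its inertia [7], but the factors may be dense.

Morgan and Scott [11] replaced the factorization by a preconditioner. Dai and Lancaster [3] gave a block version aimed at the $j$-th eigenvalue and its multiplicity, and proved convergence of its outer loop by Sylvester's law of inertia. Their method carries at least $j$ vectors, and the cost of its inner loop depends on the spectrum and the preconditioner. This leaves a basic question: can the $j$-th eigenvalue and its multiplicity be found at the ideal cost of the Lanczos process, for every $j$ and every distribution of eigenvalues, when each bit operation is counted?

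For general $j$, the best published bounds known to us are those for dense matrices and pencils [2, 17]. At inverse polynomial accuracy they give $n^{\omega+o(1)}$ bit operations, where $\omega\le9/4$ is the exponent of matrix multiplication [14], and they need quadratic storage. More is known about sparse linear systems. Peng and Vempala [15] and Nie [13] went below $n^\omega$, and Kelner [9] recently reached $nN\log(\kappa/\epsilon)$ bit operations up to logarithmic factors. A linear solver finds eigenvalues near a shift, but it does not tell their indices. Stochastic eigenvalue counts [4] have variance of order $\min(j,n-j)$ in general, so an exact count in the middle of the spectrum takes about $n$ samples.

We answer the question affirmatively, up to logarithmic factors, by a Monte Carlo algorithm. The eigenvalue needs no gap assumption; the multiplicity is exact when the distance to the other eigenvalues is at least four times the tolerance. For $N=O(n)$ and $\kappa/\epsilon=n^{O(1)}$, the time is nearly quadratic and the storage nearly linear. The outer loop is a bisection in which eigenvalues are counted by determinants. The inner loop computes a determinant after two small perturbations, which we call *arithmetic preconditioning*.

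The first perturbation makes the scaled matrix congruent to the identity modulo a power of two, so that Dixon's lifting [5] needs only matrix-vector products. By itself this is a linear solver with Kelner's time bound. We claim no priority for it, although we have not compared it in detail with the construction in [9].

The second perturbation adds a random Hankel matrix. We prove that, with probability at least $1/4$, the denominator of a single entry of the inverse is then the whole determinant. Obtaining determinants from denominators is a known idea [1], as is controlling invariant factors by random perturbations [6]. Over a field, the analogous step is the preconditioning of Wiedemann [21]; Kaltofen and Saunders [8] introduced Toeplitz preconditioners there. What is needed here is a perturbation that is small, is cheap to apply, and works for all primes at once.

Section 2 states the algorithm. Section 3 proves its correctness and complexity, the main result being Theorem 3. Section 4 treats spectral projectors and blocks of eigenpairs, and gives two small examples.

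## 2. Arithmetic Preconditioning (AP) Algorithm

Let $A,B\in\mathbf R^{n\times n}$, $n\ge2$, be symmetric, with at most $N$ nonzero entries in all. All norms are spectral or Euclidean. We assume throughout that

$$\|A\|\le1,\qquad \kappa^{-1}I\preceq B\preceq I, \tag{1}$$

where $\kappa$ is known. The standard problem has $B=I$ and $\kappa=1$. The eigenvalues of $Ax=\lambda Bx$ satisfy

$$-\kappa\le\lambda_1\le\lambda_2\le\cdots\le\lambda_n\le\kappa .$$

Choose eigenvectors $X=[x_1,\dots,x_n]$ with $X^TBX=I$ and $X^TAX=\Lambda=\mathrm{diag}(\lambda_i)$. Then $\|X\|^2\le\kappa$.

For a tolerance $0<\epsilon\le1/2$ put $L=\log_2(n\kappa/\epsilon)$. Real data are given by binary expansions, of which only $O(L)$ bits are read. The same applies to uniform random numbers. The symbol $\tilde O$ hides powers of $\log(nL)$. *With high probability* means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

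The inner loop applies to a matrix $S\in\mathbf R^{n\times n}$, not necessarily symmetric, such that

$$\|S\|\le1,\qquad\|S^{-1}\|\le\kappa,\qquad S\text{ has at most }N\text{ nonzero entries},\quad N\ge n. \tag{2}$$

A matrix of larger norm is first scaled by a power of two.

**Procedure DET.** Let $0<\rho\le1/2$ be the allowed probability of failure. Let $R$ be the least power of two with

$$R\ge16n^2\kappa^2/\epsilon,\qquad R\ge360\,n^3\log_2(2R^4), \tag{3}$$

and put $\beta=R^2$. Choose an integer matrix $C$ which vanishes where $S$ does and has $|C_{ik}-\beta S_{ik}|\le1$.

Carry out $\lceil4\ln(1/\rho)\rceil$ independent trials of 1) to 3).

1) Draw $h_2,\dots,h_{2n}$ independently and uniformly from $\{0,\dots,R-1\}$. With $H=(h_{i+k})_{i,k=1}^n$, define, without forming it,

$$M=I+\beta(C+H). \tag{4}$$

2) Start from the last coordinate vector $r_0=e_n$. For $k=0,\dots,6n$ compute

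$$d_k=r_k\bmod\beta\in\{0,\dots,\beta-1\}^n,\qquad r_{k+1}=(r_k-Md_k)/\beta, \tag{5}$$

keeping only the last component of each $d_k$.

3) Find the reduced fraction $a/q$ with $|a|\le\beta^{3n}$ and $0<q\le\beta^{3n}$ which is congruent to $\sum_k(d_k)_n\beta^k$ modulo $\beta^{6n+1}$.

Keep a trial with the largest $q$. Choose $\Delta=\pm q$ so that $\Delta\equiv1\pmod4$, and return $\Delta/\beta^{2n}$.

For the outer loop, define for real $\mu$ and $t>0$

$$K(\mu,t)=\begin{pmatrix}A-\mu B&tB\\ tB&\mu B-A\end{pmatrix},\qquad D(\mu,t)=|\det K(\mu,t)|.$$

For $0<\delta\le1/4$ define a step and a set of nodes by

$$\alpha=\frac1{\ln(1/\delta)},\qquad \mathcal T=\{e^{k\alpha}:k\in\mathbf Z\}\cap\Big[\frac{\epsilon\delta}4,\frac{12\kappa}\delta\Big],\qquad J=|\mathcal T|. \tag{6}$$

**AP Algorithm.** Given $j$, put $\delta=1/(4n)$, $\theta=1/(8nJ)$ and $a_\pm=\pm\kappa$.

While $a_+-a_->\epsilon$, do 1) to 4).

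1) Let $\mu=(a_-+a_+)/2$.

2) For each $t\in\mathcal T$, use DET to compute $\ln D(\mu-\theta t,t)$ and $\ln D(\mu,t)$ to within $\theta^2$.

3) With these values, evaluate to within $1/8$

$$\frac n2-\frac{\alpha}{2\pi\theta}\sum_{t\in\mathcal T}\big[\ln D(\mu-\theta t,t)-\ln D(\mu,t)\big], \tag{7}$$

and let $\nu(\mu)$ be the nearest integer.

4) If $\nu(\mu)\ge j$, set $a_+=\mu$. Otherwise set $a_-=\mu$.

Return $(a_-+a_+)/2$.

**Remark 2.1.** The division in (5) is exact, because $M\equiv I\pmod\beta$. In the 2-adic sense the identity is an excellent approximate inverse of $M$, and each step gains one digit in base $\beta$, whatever the real spectrum may be.

**Remark 2.2.** The index $j$ occurs only in the comparison of Step 4). No block size has to be chosen, and no bound on the multiplicity is required.

## 3. Correctness and Complexity of the AP Algorithm

We use the following standard facts. Products, quotients and modular inverses of $s$-bit integers cost $s(\log s)^{O(1)}$ bit operations. If a modulus exceeds $2Q^2$, a residue class contains at most one reduced fraction with numerator and denominator bounded by $Q$. For an $s$-bit modulus this fraction can be found at the same cost [20].

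By (3), $\log R=O(L)$. Write $M/\beta^2=S+E$. In every trial,

$$\|E\|\le\frac{n+n(R-1)}\beta+\frac1{\beta^2}\le\frac{2n}R\le\frac\epsilon{8n\kappa^2}.$$

Consequently

$$\|M\|\le2\beta^2,\qquad\|M^{-1}\|\le2\kappa/\beta^2,\qquad\|\beta^2M^{-1}-S^{-1}\|\le\epsilon/4, \tag{8}$$

$$\Big|\frac{\det M}{\beta^{2n}\det S}-1\Big|\le(1+\kappa\|E\|)^n-1\le\epsilon/4. \tag{9}$$

Every minor of $M$ has modulus at most $(2\beta^2)^n<\beta^{3n}$. Let $\Delta_k$ be the leading principal minor of order $k$, with $\Delta_0=1$. Since $\Delta_k\equiv1\pmod\beta$, these minors are odd, and in particular nonzero.

The following lemma is the key to the method. Treating small and large primes separately is a familiar device of sieve arguments, as in [16].

**Lemma 1.** *With probability at least $1/4$, the integers $\Delta_{n-1}$ and $\Delta_n$ are coprime.*

*Proof.* Only odd primes $\ell$ need be considered, and $\beta$ is invertible modulo each of them. Any $h_i$ falls in a given class modulo $\ell$ with probability at most $1/\ell+1/R$. Call $\ell$ small if $\ell\le R/(8n)$, and large otherwise.

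*Small primes.* Suppose that $\ell$ divides $\Delta_{n-1}$ and $\Delta_n$, and work over $\mathbf F_\ell$. We claim that there is a vector $x$ with

$$x\ne0,\qquad x_n=0,\qquad Mx=0\ \text{ or }\ M^Tx=0. \tag{10}$$

This is clear if the kernel of $M$ has dimension at least two. Otherwise $\mathrm{adj}\,M=uv^T$ with nonzero $u,v$ satisfying $Mu=0$ and $M^Tv=0$. Since $u_nv_n=\Delta_{n-1}=0$, one of $u,v$ will do.

Fix $x\ne0$, and let $x_s$ be its last nonzero component. The $i$-th equation of $Mx=0$ contains $h_{i+s}$ with the nonzero coefficient $\beta x_s$, and contains no $h_k$ with $k>i+s$. Exposing the $h_k$ in increasing order gives

$$\Pr(Mx=0)\le(1/\ell+1/R)^n\le e^{1/8}\ell^{-n}.$$

The same bound holds for $M^T$, because $H^T=H$. There are fewer than $\ell^{n-1}/(\ell-1)$ lines in the hyperplane $x_n=0$. Hence (10) has a solution with probability at most $2e^{1/8}/(\ell(\ell-1))$. Summing over all odd integers $\ell\ge3$, the probability of a small common prime factor is at most

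$$2e^{1/8}(1-\ln2)<0.7 .$$

*Large primes.* Call $k$ bad if $\Delta_{k-1}$ and $\Delta_k$ have a large common prime factor. The index $1$ is not bad. Let $k\ge2$, and condition on $h_2,\dots,h_{2k-2}$. These determine $\Delta_{k-2}$ and $\Delta_{k-1}$. Suppose that $k-1$ is not bad.

For $u,v\in\{k-1,k\}$, let $\Gamma_{uv}$ be the minor of $M$ with rows $1,\dots,k-2,u$ and columns $1,\dots,k-2,v$. Sylvester's determinant identity reads

$$\Delta_k\Delta_{k-2}=\Delta_{k-1}\Gamma_{kk}-\Gamma_{k-1,k}\Gamma_{k,k-1}. \tag{11}$$

In $\Gamma_{k-1,k}$ and $\Gamma_{k,k-1}$, every entry except the lower right one is already fixed. Each of these minors therefore equals $\beta\Delta_{k-2}h_{2k-1}$ plus a fixed integer.

Let $\ell$ be a large prime dividing $\Delta_{k-1}$. It does not divide $\beta\Delta_{k-2}$. If it divides $\Delta_k$, then (11) confines $h_{2k-1}$ to at most two classes modulo $\ell$. This has probability at most $2(1/\ell+1/R)\le18n/R$. The nonzero integer $\Delta_{k-1}$ has at most $n\log_2(2R^4)$ prime factors. Summing over these factors and over the first bad index, the probability that some index is bad is at most

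$$18n^3\log_2(2R^4)/R\le0.05 .$$

The two failure probabilities add up to less than $3/4$. $\square$

Right-hand sides are rounded as follows. If $G$ has $n$ rows, at most $n$ columns and $\|G\|\le1$, let $G'$ be an integer matrix whose entries are within $1$ of those of $RG$. Then $\|G'-RG\|\le n$, and (3) and (8) give

$$\|M^{-1}G'\|\le1/4,\qquad\|R^3M^{-1}G'-S^{-1}G\|\le\epsilon/4+2\kappa n/R\le\epsilon/2. \tag{12}$$

To obtain $S^{-1}G$ to within $\epsilon$, it is thus enough to know the entries of $M^{-1}G'$ to within $R^{-4}$.

**Theorem 1.** *Let $S$ satisfy (2). With probability at least $1-\rho$, Procedure DET returns $\det S$ with relative error at most $\epsilon$. It uses $\tilde O(nNL\log(1/\rho))$ bit operations and $\tilde O(NL)$ bits of storage. On the same event, $S^{-1}b$ can be computed to within $\epsilon$, for any given $b$ with $\|b\|\le1$, within the same bounds.*

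*Proof.* By (5) and induction,

$$M\sum_{k<s}d_k\beta^k=r_0-\beta^sr_s. \tag{13}$$

The number in Step 3) is therefore congruent to $(M^{-1})_{nn}=\Delta_{n-1}/\Delta_n$. Since $\beta^{6n+1}>2\beta^{6n}$, that step finds

$$q=|\Delta_n|/\gcd(\Delta_{n-1},\Delta_n).$$

By Lemma 1, some trial has coprime minors with probability at least $1-\rho$. By (9), such a trial has $q\ge\frac78\beta^{2n}|\det S|$. In any other trial the greatest common divisor is at least $3$, so that $q\le\frac38\beta^{2n}|\det S|$. Hence the trial kept has coprime minors. As $\Delta_n\equiv1\pmod 4$, we get $\Delta=\Delta_n$, and (9) gives the stated accuracy.

From (5) and (8), $\|r_{k+1}\|\le\|r_k\|/2+2\beta^2\sqrt n$, so all entries of $r_k$ have $O(L)$ bits. A product $Cd_k$ costs $\tilde O(NL)$. A product $Hd_k$ is a convolution, which reduces to one product of $O(nL)$-bit integers and costs $\tilde O(nL)$. Step 3) also costs $\tilde O(nL)$. This proves the bounds on time and storage.

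For the linear system, run (5) again with the matrix $M$ that was kept and with $r_0=b'$, the rounded vector of (12). Let $s\le3n$ be least with $\beta^s\ge|\Delta|$. Multiplying (13) by $\beta^{-s}\mathrm{adj}\,M$ gives

$$\frac\Delta{\beta^s}M^{-1}b'\equiv\sum_{k<s}d_k\,\{\Delta\beta^{k-s}\}\pmod1,$$

where braces denote the fractional part. These fractional parts are read, to $O(L)$ bits, from the digits of $\Delta\bmod\beta^s$. The sum is accumulated as the $d_k$ are produced. The entries on the left lie in $[-1/4,1/4]$, so they are determined by their classes modulo $1$. Multiplication by $\beta^s/\Delta$ enlarges errors by at most $\beta$. Hence $O(L)$ bits suffice throughout. $\square$

We now pass from determinants to eigenvalue counts. The next lemma is a standard sinc quadrature estimate [18]; the short proof is included.

**Lemma 2.** *With the nodes (6), let*

$$\varphi(x)=\frac\alpha\pi\sum_{t\in\mathcal T}\frac{2tx}{x^2+t^2}.$$

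*Then $|\varphi(x)|\le1+\delta$ for all real $x$, and $|\varphi(x)-\mathrm{sign}\,x|\le\delta$ for $\epsilon\le|x|\le3\kappa$.*

*Proof.* Since $\varphi$ is odd, take $x>0$. For $t=e^{k\alpha}$ the summand is $\mathrm{sech}(k\alpha-\ln x)$. The Fourier transform of $\mathrm{sech}$ is $\pi\,\mathrm{sech}(\pi\xi/2)$, so Poisson summation gives

$$\Big|\frac\alpha\pi\sum_{k\in\mathbf Z}\mathrm{sech}(k\alpha-\ln x)-1\Big|\le2\sum_{l\ge1}\mathrm{sech}\frac{\pi^2l}\alpha\le\frac{4\delta^{\pi^2}}{1-\delta^{\pi^2}}\le\frac\delta4 .$$

All terms are positive, which proves the first claim. If $\epsilon\le x\le3\kappa$, every omitted term has $e^{-|k\alpha-\ln x|}<\delta/4$. Using $\mathrm{sech}\,u\le2e^{-|u|}$ and $\alpha\le1/\ln4$, each of the two omitted tails is at most

$$\frac{2\alpha}{\pi(1-e^{-\alpha})}\cdot\frac\delta4\le\frac\delta4 .$$

This proves the second claim. $\square$

**Theorem 2.** *Assume (1), and let $|\mu|\le2\kappa$. With high probability, Steps 2) and 3) of the AP algorithm give*

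$$\#\{i:\lambda_i\le\mu-\epsilon\}\le\nu(\mu)\le\#\{i:\lambda_i<\mu+\epsilon\}. \tag{14}$$

*They use $\tilde O(nNL^2)$ bit operations and $\tilde O(NL)$ bits of storage. In particular, they give the exact inertia of $A-\mu B$ if $|\lambda_i-\mu|\ge\epsilon$ for all $i$.*

*Proof.* Congruence by $\mathrm{diag}(X,X)$ takes $K(\mu,t)$ to

$$\begin{pmatrix}\Lambda-\mu I&tI\\ tI&\mu I-\Lambda\end{pmatrix},$$

whose square is diagonal with entries $(\lambda_i-\mu)^2+t^2$. Therefore, for all real $\mu$,

$$D(\mu,t)=(\det B)^2\prod_i\big((\lambda_i-\mu)^2+t^2\big),\qquad\|K^{-1}\|\le\frac\kappa t,\qquad\|K\|\le1+|\mu|+t. \tag{15}$$

The second derivative of $x\mapsto\ln(x^2+t^2)$ has modulus at most $2/t^2$. By Taylor's formula,

$$\Big|\frac{\ln D(\mu-\theta t,t)-\ln D(\mu,t)}\theta-\sum_i\frac{2t(\lambda_i-\mu)}{(\lambda_i-\mu)^2+t^2}\Big|\le n\theta .$$

The errors of Step 2) add at most $2\theta$. Thus (7), formed with the computed logarithms, differs from

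$$\Sigma=\sum_i\frac{1-\varphi(\lambda_i-\mu)}2$$

by at most $\alpha J(n+2)\theta/(2\pi)<1/8$.

By Lemma 2, every term of $\Sigma$ lies in $[-\delta/2,1+\delta/2]$. It is at least $1-\delta/2$ if $\lambda_i\le\mu-\epsilon$, and at most $\delta/2$ if $\lambda_i\ge\mu+\epsilon$. So $\Sigma$ lies within $n\delta/2=1/8$ of the interval in (14). The number rounded in Step 3) lies within $3/8$ of that interval, whose endpoints are integers. This proves (14).

There are $2J=O(L\log n)$ determinants. By (6) and (15), each matrix has $O(N)$ nonzero entries, and its norm and the norm of its inverse have known bounds $2^{O(L)}$. The relative accuracy required is $2^{-O(L)}$. Apply Theorem 1 to one matrix at a time, with $\rho=n^{-c}/(2J)$. $\square$

Below, these procedures are called $L^{O(1)}$ times. We divide $\rho$ by the number of calls, which does not affect the $\tilde O$ bounds. We also use an elementary estimate. If $b$ has independent entries uniform on $[0,1/n]$ and $\|v\|\ge1$, then

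$$\Pr(|v^Tb|\le\tau)\le2n^{3/2}\tau. \tag{16}$$

Indeed, some $|v_i|$ is at least $n^{-1/2}$, and one conditions on the other entries of $b$.

**Theorem 3.** *Assume (1), and let $1\le j\le n$. In $\tilde O(nNL^3)$ bit operations and $\tilde O(NL)$ bits of storage, one can compute a number $\mu$, a vector $x$ and an integer $g$ such that, with high probability, $x\ne0$ and*

$$|\mu-\lambda_j|\le\epsilon,\qquad\|Ax-\mu Bx\|\le\epsilon\|x\|,$$

$$\#\{i:|\lambda_i-\mu|\le\epsilon\}\le g\le\#\{i:|\lambda_i-\mu|<3\epsilon\}. \tag{17}$$

*If every eigenvalue different from $\lambda_j$ is at least $4\epsilon$ away from it, then (17) says that $g$ is the multiplicity of $\lambda_j$.*

*Proof.* By (14), $\nu(\mu)\ge j$ implies $\lambda_j<\mu+\epsilon$, and $\nu(\mu)<j$ implies $\lambda_j>\mu-\epsilon$. The AP algorithm therefore maintains

$$a_--\epsilon\le\lambda_j\le a_++\epsilon .$$

It stops after $O(L)$ counts, with an error of at most $2\epsilon$.

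Put $\tau=n^{-c-4}$ and $t=\epsilon\tau/4$, and run the algorithm with tolerance $t/2$. This changes $L$ by a constant factor, and gives $|\mu|\le\kappa$ and $|\mu-\lambda_j|\le t$. Next compute $g=\nu(\mu+2\epsilon)-\nu(\mu-2\epsilon)$ with tolerance $\epsilon$. Then (17) follows from (14). Every eigenvalue counted on the right of (17) is less than $4\epsilon$ from $\lambda_j$, which gives the last assertion.

For the vector, let $F=A-\mu B$, so that $\|F\|\le2\kappa$. Since $\|Fx_j\|\le t\|x_j\|$, the symmetric matrix $F$ has a unit eigenvector $v$ whose eigenvalue has modulus at most $t$. Draw $b$ as in (16), and let $y=t(F^2+t^2I)^{-1}b$. Then $\|Fy\|\le1/2$. Except with probability $n^{-c}/2$, we also have

$$\|y\|\ge|v^Tb|/(2t)\ge2/\epsilon .$$

The vector $y$ is the lower half of the solution of

$$\begin{pmatrix}F&tI\\ tI&-F\end{pmatrix}z=\begin{pmatrix}b\\0\end{pmatrix}.$$

This matrix is sparse and its inverse has norm at most $1/t$. Theorem 1 gives $x$ with $\|x-y\|\le1/(4\kappa)$. Then $\|Fx\|\le1$ and $\|x\|\ge1/\epsilon$, as required. $\square$

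## 4. Block Implementation and Examples

Coprimality gives more than the determinant. It implies that one row and one column of $M^{-1}$ determine all the other entries.

**Modified Procedure DET.** Run DET, and keep its $M$ and $\Delta$. Write $W=\mathrm{adj}\,M$.

1) Repeat (5) for $M$ and for $M^T$, with $r_0=e_n$, now storing all components of the $d_k$.

2) Multiply the two sums $\sum_kd_k\beta^k$ by $\Delta$, and take residues of least modulus modulo $\beta^{6n+1}$. By (13), these are the last column and the last row of $W$.

3) Store $y_i=W_{in}\bmod|\Delta|$ and $z_k=W_{nk}W_{nn}^{-1}\bmod|\Delta|$ for $1\le i,k\le n$.

For blocks we use the following result of [19]. For every fixed $\eta>0$, an $n\times n$ matrix can be multiplied by an $n\times m$ matrix, $m\le n^{0.32}$, in $O(n^{2+\eta})$ arithmetic operations. The method applies a fixed rational bilinear algorithm recursively, which lengthens the numbers by $O(\log n)$ bits. On $O(L)$-bit data it therefore costs $\tilde O(n^{2+\eta}L)$ bit operations. Only the bounds containing $\eta$ depend on this result.

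**Lemma 3.** *Let $S$ satisfy (2). The modified procedure has the running time and success probability of Theorem 1, and uses $\tilde O(n^2L)$ bits of storage. After a successful run, one can compute to within $\epsilon$*

*(a) any entry of $S^{-1}$, in $\tilde O(nL)$ bit operations;*

*(b) $S^{-1}G$, where $\|G\|\le1$ and $G$ has at most $n^{0.32}$ columns, in $\tilde O(n^{2+\eta}L)$ bit operations.*

*Proof.* Steps 2) and 3) take $O(n)$ operations on $O(nL)$-bit integers. In a successful run, $W_{nn}=\Delta_{n-1}$ is invertible modulo $\Delta$. By Jacobi's theorem on minors of the adjugate, $\Delta$ divides $W_{ik}W_{nn}-W_{in}W_{nk}$. Hence

$$(M^{-1})_{ik}\equiv y_iz_k/\Delta\pmod1. \tag{18}$$

By (8), the left side has modulus less than $1/2$, so (18) determines it. Multiplying by $\beta^2$ and using (8) proves (a).

For (b), expand $y_i=\sum_{s<3n}Y_{is}\beta^s$ in base $\beta$, and put $Z_{sk}=\{\beta^sz_k/\Delta\}$. One long division gives a whole column of $Z$ to $O(L)$ bits. By (18), $M^{-1}-YZ$ is an integer matrix. Thus $M^{-1}G'\equiv Y(ZG')\pmod1$ for the integer matrix $G'$ of (12), and the entries on the left lie in $[-1/4,1/4]$. Since $\|Y\|\,\|G'\|=2^{O(L)}$, truncating $Z$ to $O(L)$ bits changes the product by at most $R^{-4}$. Two rectangular products finish the computation. $\square$

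Let $P(\mu)=\sum_{\lambda_i<\mu}x_ix_i^T$. For $B=I$ this is a spectral projector; in general the projector is $P(\mu)B$.

**Theorem 4.** *Assume (1), $|\mu|\le2\kappa$, and $|\lambda_i-\mu|\ge\epsilon$ for all $i$. There is a preparation of $\tilde O(nNL^3)$ bit operations and $\tilde O(n^2L^3)$ bits of storage, succeeding with high probability, after which one can compute to within $\epsilon$*

*(a) any entry of $P(\mu)$ in $\tilde O(nL^3)$ bit operations, and so its whole diagonal in $\tilde O(n^2L^3)$;*

*(b) $P(\mu)G$, where $\|G\|\le1$ and $G$ has at most $n^{0.32}$ columns, in $\tilde O(n^{2+\eta}L^3)$ bit operations.*

*Proof.* Take $\delta=\epsilon/(2\kappa)$ in (6), so that $J=O(L^2)$. By the congruence in the proof of Theorem 2, the upper left block of $K(\mu,t)^{-1}$ is

$$Q_t=X(\Lambda-\mu I)\big((\Lambda-\mu I)^2+t^2I\big)^{-1}X^T .$$

Since $B^{-1}=XX^T$,

$$\frac12B^{-1}-\frac\alpha\pi\sum_{t\in\mathcal T}tQ_t=\frac12X\big(I-\varphi(\Lambda-\mu I)\big)X^T .$$

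By Lemma 2, this differs from $P(\mu)$ by at most $\kappa\delta/2=\epsilon/4$. Apply Lemma 3 to $B$ and to the $J$ matrices $K(\mu,t)$, with accuracy $\epsilon/(2+2\sum_{t\in\mathcal T}t)=2^{-O(L)}$. $\square$

The last theorem concerns a block of eigenpairs, as in [3]. The block may lie anywhere in the spectrum, and no gap is assumed.

**Theorem 5.** *Assume (1), fix $\eta>0$, and let $1\le m\le n^{0.32}$ and $1\le j\le n-m+1$. In $\tilde O((nN+n^{2+\eta})L^3)$ bit operations, one can compute $\Theta=\mathrm{diag}(\mu_1,\dots,\mu_m)$ and $V\in\mathbf R^{n\times m}$ such that, with high probability,*

$$\max_i|\mu_i-\lambda_{j+i-1}|\le\epsilon,\qquad\|V^TBV-I\|\le\epsilon,\qquad\|AV-BV\Theta\|\le\epsilon .$$

*Proof.* Put $\sigma=\epsilon/(8\kappa)$ and $A'=(1-\sigma)A+\sigma\,\mathrm{diag}(\xi)$, with $\xi$ uniform on $[0,1]^n$. Then $(A',B)$ satisfies (1), and $\|A'-A\|\le2\sigma$. The eigenvalues, and the residual of any $B$-orthonormal block, change by at most $\epsilon/4$. It is therefore enough to treat $A'$ with tolerance $\epsilon/4$.

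We first show that the eigenvalues of $(A',B)$ are separated; this is an estimate of Minami's type [10]. Suppose that two of them lie within $\gamma$ of a fixed point $a$. An orthonormal basis $U$ of the span of their eigenvectors satisfies $\|(A'-aB)U\|\le\gamma$, because $B\preceq I$. By the Cauchy–Binet formula, some pair $\mathcal I$ of rows of $U$ has determinant at least $1/n$ in modulus. This submatrix has norm at most $1$, so its least singular value is at least $1/n$.

Fix $\mathcal I$ and the $\xi_i$ with $i\notin\mathcal I$. If two values $\xi,\hat\xi$ admit such bases $U,\hat U$ with this pair $\mathcal I$, symmetry gives

$$\sigma\|\hat U^T\mathrm{diag}(\xi-\hat\xi)U\|\le2\gamma .$$

Hence $|\xi_i-\hat\xi_i|\le2\gamma n^2/\sigma$ for both $i\in\mathcal I$, and the event has probability at most $(2\gamma n^2/\sigma)^2$. Sum over $\mathcal I$ and over a grid of $O(\kappa/\gamma)$ points $a$ with spacing $\gamma$. The probability that two eigenvalues are within $\gamma$ of each other is $O(\kappa n^6\gamma/\sigma^2)$. So all gaps exceed a known $\gamma=2^{-O(L)}\le1$ with high probability.

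By Theorem 3, find the eigenvalues of indices $j$ and $j+m-1$ to within $\gamma/8$. Moving these estimates outward by $\gamma/2$ gives shifts $\mu_-$ and $\mu_+$ at distance at least $3\gamma/8$ from the spectrum. For the pencil $(A',B)$ we then have $P(\mu_+)-P(\mu_-)=X_*X_*^T$, where $X_*$ holds the $m$ wanted eigenvectors.

Draw an $n\times m$ matrix $G$ with independent entries uniform on $[0,1/n]$, and let $Z=X_*^TG$. Since $\|X_*w\|\ge\|w\|$, (16) shows that a column of $Z$ is within $\tau$ of the span of the others with probability at most $2n^{3/2}\tau$. These distances are the reciprocals of the row norms of $Z^{-1}$. Hence $\|Z^{-1}\|\le n^{O(1)}$ with high probability, while $\|Z\|\le\sqrt\kappa$. Theorem 4(b) gives $Y=X_*X_*^TG=X_*Z$ to any accuracy $2^{-O(L)}$.

It remains to apply the Rayleigh–Ritz procedure. Let $T^TT$ be the Cholesky factorization of $Y^TBY=Z^TZ$. Then $V_0=YT^{-1}$ is $X_*$ times an orthogonal matrix. Thus $V_0^TBV_0=I$ and $A'V_0=BV_0(V_0^TA'V_0)$, and the matrix in parentheses has the wanted eigenvalues. The classical Jacobi method diagonalizes it to accuracy $2^{-O(L)}$ in $O(m^2L)$ rotations. Apply these rotations to $V_0$ and sort the diagonal, obtaining $V$ and $\Theta$.

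The matrix $Z^TZ$ and its inverse have norm $2^{O(L)}$, and the rotations are orthogonal. These last steps therefore amplify errors by at most $2^{O(L)}$, and $O(L)$ bits suffice. They take $O(Nm+nm^2+m^4L)$ arithmetic operations, which is within the stated bound. $\square$

The following examples can be checked by hand. They use $n=3$, $S=I$, $C=4I$ and $\beta=4$. This base is far smaller than (3) requires, so they illustrate only the algebra.

**Example 4.1.** With $H=0$ we have $M=17I$ and $(M^{-1})_{33}=1/17$. The denominator is $17$, whereas the determinant is $17^3$. One right-hand side sees a repeated factor only once, just as one Lanczos vector sees a repeated eigenvalue only once.

**Example 4.2.** With $(h_2,\dots,h_6)=(0,1,0,1,0)$ we have

$$M=\begin{pmatrix}17&4&0\\4&17&4\\0&4&17\end{pmatrix},\qquad M^{-1}e_3=\frac1{4369}\begin{pmatrix}16\\-68\\273\end{pmatrix}.$$

Now $273$ and $4369$ are coprime, and $4369=\det M$. The inverse of $273$ modulo $4369$ is $-16$, and $-16\cdot68^2\equiv289\pmod{4369}$. Formula (18) thus recovers $(M^{-1})_{22}=289/4369$ from the last column alone.

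## 5. Conclusions

Under (1), any one eigenvalue of a sparse symmetric definite pencil can be approximated in $nN$ bit operations and $N$ bits of storage, up to powers of $\log(n\kappa/\epsilon)$. Its multiplicity is obtained at the same cost when the other eigenvalues are at least $4\epsilon$ away. The bound does not depend on the index, the multiplicity or the sparsity pattern. The task that a block of starting vectors performs in [3] is done here by a random Hankel perturbation, which makes the whole determinant visible to a single vector.

The algorithms are of Monte Carlo type, and their logarithmic factors are substantial. We have made no machine experiments and make no claim about practical speed. We do not know whether the same bound can be reached deterministically, or for all $n$ eigenvalues together.
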